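# A Short Proof of the Approximation Guarantee for Requirement Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the requirement cut problem, edges of minimum total cost must be deleted from an undirected graph so that each of $g$ vertex groups $X_i$ meets at least $r_i$ components. Gupta, Nagarajan and Ravi showed that randomized rounding of the natural LP loses a factor $O(\log k\cdot\log g)$, where $k=|\bigcup_i X_i|$, and a factor $O(\log g)$ on trees. This note gives a short, self-contained proof of both bounds that uses no tree embedding and no Chernoff bound. A single random partition meets every requirement in expectation, and a counting argument turns any such partition into a feasible solution at a loss of $O(\log g)$.

**Keywords:** Graph Partitioning, Approximation Algorithms, Randomized Rounding.

## 1 Introduction

An instance of requirement cut [7] consists of an undirected graph $G=(V,E)$ on $n$ vertices, costs $c_e\ge 0$ on its edges, and nonempty groups $X_1,\dots,X_g\subseteq V$ with integer requirements $0\le r_i\le |X_i|$. A set $S\subseteq E$ is feasible if every $X_i$ meets at least $r_i$ components of $G\setminus S$, and we seek a feasible set of least cost. The vertices of $W:=\bigcup_i X_i$ are the *terminals*, and $k:=|W|$. Multicut, multiway cut and Steiner multicut [4] are special cases.

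Nagarajan and Ravi [7] obtained the ratio $O(\log n\cdot\log(g\max_i r_i))$. Gupta, Nagarajan and Ravi [3] improved it to $O(\log k\cdot\log g)$, and to $O(\log g)$ on trees. In this note we reprove both theorems of [3], against the same LP and with the same success probability $\frac12$. Our ratios are $40\lceil\log_2 4g\rceil$ on trees (Section 3) and $40H_k\lceil\log_2 4g\rceil$ on general graphs (Section 4), where $H_k=\sum_{j=1}^k 1/j$. Logarithms inside $O(\cdot)$ are taken to be at least 1.

The proof in [3] reduces general graphs to trees through a terminal version of the hierarchical FRT embedding [2]. On the tree it compares Steiner trees with spanning trees, prunes and shortcuts Steiner vertices, relates deleted edges to terminal components, and applies a Chernoff bound. We need none of these steps. We ask only for a cheap random partition in which the *expected* number of parts meeting $X_i$ is at least $r_i$. One sample may fall short of $r_i$, but its expected deficit is at most its expected surplus. We use the surplus of fresh samples to repair the deficit, by cutting out one random part from each (Section 2). The proof for general graphs consists of Claim 1, Section 2 and Lemma 6, and does not depend on the tree case.

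Both partitions that we use are known. For general graphs we take the partition of Călinescu, Karloff and Rabani [1], together with their bound on the separation probability. It is the basic step of [2, 3], where it is applied recursively at every distance scale. We use it without recursion, drawing the radius from all of $[0,\frac12]$. For trees we take the randomly shifted level cuts of [3], with constant spacing. Repeatedly cutting out one random set is reminiscent of the rounding of Kleinberg and Tardos [5], and running logarithmically many independent phases is the usual device from set cover, also used in [7]. Our contribution is the observation that these partitions meet the requirements in expectation, and the proof that this suffices (Lemma 2).

Among later work, Mallek and Simonov [6] propose a one-stage rounding with ratio $O(\log\sigma)$, where $\sigma$ counts the minimal Steiner trees of the groups, and offer it as a simpler route to the tree bound. It keeps the Steiner tree comparison and the Chernoff bound. Since $\sigma$ can be exponential, that route still needs the embedding to reach $O(\log k\cdot\log g)$ on general graphs. Schwartz and Sharoni [8] give a simple rounding of a different, configuration LP. Its ratio grows linearly with the largest group size and is incomparable to that of [3].

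### 1.1 Linear programming relaxation

We use the relaxation of [3, 7], which has a variable $d(u,v)$ for every unordered pair of vertices, with $d(v,v)=0$.

$$
\begin{array}{lll}
\min & \sum_{\{u,v\}\in E} c_{\{u,v\}}\,d(u,v) & \\[3pt]
\text{s.t.} & \sum_{\{u,v\}\in T} d(u,v)\ \ge\ r_i-1 & \text{for all } i \text{ and all spanning trees } T \text{ of the complete graph on } X_i,\\[3pt]
& d(u,w)\le d(u,v)+d(v,w) & \text{for all } u,v,w\in V,\\[3pt]
& 0\le d(u,v)\le 1 & \text{for all } u,v\in V.
\end{array}
$$

A feasible set $S$ yields an LP solution of no greater cost: put distance 0 within the components of $G\setminus S$ and distance 1 between them. A minimum spanning tree computation separates the first family of constraints, so the ellipsoid method finds an optimum in polynomial time. From now on $d$ is an optimal solution and $\mathrm{LP}_{\mathrm{opt}}$ is its value.

For a partition $P$ of $V$, let $N_i(P)$ be the number of parts that meet $X_i$. We say that $P$ *separates* two vertices if they lie in different parts. The spanning tree constraints enter the analysis only through the following claim.

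**Claim 1.** *Let $P$ be a random partition of $V$, and fix an ordering $x_1,\dots,x_m$ of $X_i$. Suppose that for every $j\ge2$ there is an index $j'<j$ with*
$$\Pr[P\text{ separates }x_j\text{ from all of }x_1,\dots,x_{j-1}]\ \ge\ d(x_j,x_{j'}).$$
*Then $\mathbb E[N_i(P)]\ge r_i$.*

**Proof:** Counting each part at its first vertex in the ordering gives $\mathbb E[N_i(P)]\ge 1+\sum_{j\ge2}d(x_j,x_{j'})$. The pairs $\{x_j,x_{j'}\}$ form a spanning tree on $X_i$, so the sum is at least $r_i-1$. ∎

## 2 Requirement Cut from random partitions

Call a random partition $P$ of $V$ *$\beta$-good* if

* **(a)** $\Pr[P\text{ separates }u\text{ and }v]\le\beta\, d(u,v)$ for every edge $\{u,v\}\in E$, and
* **(b)** $\mathbb E[N_i(P)]\ge r_i$ for every $i$.

The algorithm in Figure 1 rounds $d$, on any graph, using samples of such a partition. We pad each sample with empty parts so that it has exactly $n$ parts.

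> **Input:** An instance of requirement cut and a sampler for a $\beta$-good partition $P$.
>
> Run $L:=\lceil\log_2 4g\rceil$ independent phases, each consisting of two stages.
>
> 1. **First stage:** Let $Q_0$ be a sample of $P$.
> 2. **Second stage:** For $t=1,\dots,2n$, draw a fresh sample $P_t$ of $P$ and choose one of its $n$ parts, $A_t$, uniformly at random. Obtain $Q_t$ from $Q_{t-1}$ by splitting every part $B$ into $B\cap A_t$ and $B\setminus A_t$, discarding empty sets.
>
> **Output:** The set $S$ of edges whose ends are separated by $Q_{2n}$ in at least one phase.

*Figure 1: The rounding algorithm.*

**Lemma 2.** *For every group $X_i$ and every phase, $\Pr[N_i(Q_{2n})<r_i]\le\frac12$.*

**Proof:** Drop the subscript $i$, and write $z^+=\max\{z,0\}$. The *deficit* $D_t:=(r-N(Q_t))^+$ never increases with $t$. Let $q:=\Pr[D_{2n}>0]$ and $\delta:=\mathbb E[D_0]$. If $\delta=0$ then $q=0$, so assume $\delta>0$. By (b), the expected surplus of a sample is at least its expected deficit:
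$$\mathbb E[(N(P)-r)^+]\ =\ \mathbb E[N(P)-r]+\mathbb E[(r-N(P))^+]\ \ge\ \delta. \tag{1}$$

Condition on any $Q_{t-1}$ with $D_{t-1}>0$. It divides $X$ into fewer than $r$ nonempty *pieces*. The parts of $P_t$ are disjoint, so fewer than $r$ of them contain a whole piece. Hence at least $(N(P_t)-r)^+$ parts meet $X$ but contain no whole piece. If $A_t$ is one of these, it splits a piece, and the deficit drops by at least one. By (1), this happens with probability at least $\delta/n$.

Since $\Pr[D_{t-1}>0]\ge q$, we get $\mathbb E[D_{t-1}-D_t]\ge q\delta/n$. Summing over the $2n$ steps gives
$$\delta\ \ge\ \mathbb E[D_0-D_{2n}]\ \ge\ 2q\delta,$$
so $q\le\frac12$. ∎

In every phase, each component of $G\setminus S$ lies within one part of $Q_{2n}$. Thus $S$ violates the requirement of $X_i$ only if $N_i(Q_{2n})<r_i$ in all $L$ phases. By Lemma 2 and a union bound, $S$ is infeasible with probability at most $g\,2^{-L}\le\frac14$.

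For the cost, consider an edge $\{u,v\}$. The set $A_t$ contains exactly one of its ends only if $P_t$ separates them and one of their two parts is chosen. By (a), one phase therefore separates $u$ and $v$ with probability at most
$$\Big(1+2n\cdot\frac2n\Big)\beta\,d(u,v)=5\beta\,d(u,v).$$
So $S$ has expected cost at most $5\beta L\cdot\mathrm{LP}_{\mathrm{opt}}$. By Markov's inequality, its cost exceeds four times this bound with probability at most $\frac14$. Combining the two estimates gives the following.

**Theorem 3.** *Given a polynomial-time sampler for a $\beta$-good partition, the algorithm of Figure 1 runs in polynomial time. With probability at least $\frac12$, its output is feasible and costs at most $20\beta\lceil\log_2 4g\rceil\cdot\mathrm{LP}_{\mathrm{opt}}$.*

## 3 Requirement Cut on trees

Suppose that $G$ is a tree. Root it anywhere, and let the *depth* $h(v)$ be the sum of the $d$-lengths of the edges between the root and $v$. Choose $\eta\in[0,\frac12)$ uniformly at random. Delete the edge from a parent $u$ to a child $v$ if the interval $(h(u),h(v)]$ contains a point of $\eta+\frac12\mathbb Z$. Let $P$ be the partition into the resulting components.

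**Lemma 4.** *This partition of a tree is $2$-good.*

**Proof:** If $u$ is an ancestor of $v$, the path between them loses an edge with probability exactly $\min\{1,\,2(h(v)-h(u))\}$. Applied to a single edge, this gives (a).

For (b), order $X_i$ as $x_1,\dots,x_m$ by nondecreasing depth. Given $j\ge2$, let $u$ be the lowest ancestor of $x_j$, possibly $x_j$ itself, whose subtree contains some $x_{j'}$ with $j'<j$. The path from $x_j$ to any of $x_1,\dots,x_{j-1}$ passes through $u$. So $x_j$ is separated from all of them with probability at least $\min\{1,\,2(h(x_j)-h(u))\}$. This is at least $d(x_j,x_{j'})$, because $d\le1$ and the triangle inequality gives
$$d(x_j,x_{j'})\ \le\ (h(x_j)-h(u))+(h(x_{j'})-h(u))\ \le\ 2(h(x_j)-h(u)).$$
Claim 1 now yields (b). ∎

We may therefore apply Theorem 3 with $\beta=2$.

**Theorem 5.** *For requirement cut on a tree with $g$ groups, a polynomial-time LP rounding finds, with probability at least $\frac12$, a feasible solution of cost at most $40\lceil\log_2 4g\rceil\cdot\mathrm{LP}_{\mathrm{opt}}=O(\log g)\cdot\mathrm{LP}_{\mathrm{opt}}$.*

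This is Theorem 6 of [3]. It matches the $\Omega(\log g)$ hardness that stars inherit from set cover [7].

## 4 General graphs

Now let $G$ be arbitrary. Choose a radius $\rho\in[0,\frac12]$ and an ordering $\pi$ of the terminals $W$, uniformly and independently. The *ball* of a terminal $w$ is $\{v\in V: d(v,w)\le\rho\}$. Assign each vertex to the first terminal in $\pi$ whose ball contains it. Vertices assigned to the same terminal form a part of $P$, and the unassigned vertices, if any, form one more part.

**Lemma 6.** *This partition is $2H_k$-good.*

**Proof:** Property (a) follows by the argument of [1], which we include. Fix $u,v$, and number the terminals $w_1,\dots,w_k$ by nondecreasing value of $\min\{d(w,u),d(w,v)\}$. Suppose that $P$ separates $u$ and $v$. Then some ball meets $\{u,v\}$; let $w_j$ be the first terminal in $\pi$ whose ball does. Two events must occur.

* The ball of $w_j$ contains exactly one of $u,v$. Thus $\rho$ lies between $d(w_j,u)$ and $d(w_j,v)$, in an interval of length at most $d(u,v)$.
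* In $\pi$, the terminal $w_j$ precedes all of $w_1,\dots,w_{j-1}$, since their balls also meet $\{u,v\}$.

For fixed $j$, the first event depends only on $\rho$ and has probability at most $2d(u,v)$. The second depends only on $\pi$ and has probability $1/j$. Multiplying and summing over $j$ bounds the separation probability by $2H_k\,d(u,v)$.

For (b), order $X_i$ arbitrarily as $x_1,\dots,x_m$. Given $j\ge2$, let $x_{j'}$ be a vertex nearest to $x_j$ among $x_1,\dots,x_{j-1}$. Every terminal lies in its own ball and is therefore assigned, so two terminals in the same part are at distance at most $2\rho$. Hence $x_j$ is separated from all of $x_1,\dots,x_{j-1}$ whenever $2\rho<d(x_j,x_{j'})$. As $2\rho$ is uniform on $[0,1]$ and $d\le 1$, this event has probability $d(x_j,x_{j'})$. Claim 1 now yields (b). ∎

Theorem 3 with $\beta=2H_k$ gives the main result, Theorem 8 of [3].

**Theorem 7.** *For requirement cut on any undirected graph with $g$ groups and $k=|\bigcup_iX_i|$ terminals, a polynomial-time LP rounding finds, with probability at least $\frac12$, a feasible solution of cost at most*
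$$40\,H_k\,\lceil\log_2 4g\rceil\cdot\mathrm{LP}_{\mathrm{opt}}\ =\ O(\log k\cdot\log g)\cdot\mathrm{LP}_{\mathrm{opt}}.$$
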